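# Storage Capacity of Two-Layer Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of random labels that a network can fit is a basic measure of its size. For threshold and ReLU units, this number is controlled by counting arguments, which break down for smooth activations with unrestricted weights. We determine it up to a constant factor for networks with one hidden layer. On Gaussian inputs in dimension $d$, a network with $2\le K\le d$ logistic, tanh or SiLU units stores $\Theta(dK\log K)$ labels. The same holds for erf, GELU and softplus units when $d\ge K^5$. The previous upper bound was the $O(d^2K^4)$ bound of Karpinski and Macintyre. Ours comes from a uniform convergence theorem, valid for inputs with bounded second moments that are perturbed by Gaussian noise.

## 1 Introduction

A perceptron with $d$ weights can fit about $2d$ random labels (Cover, 1965; Gardner, 1988). With a hidden layer of $K$ threshold units, a count of sign patterns shows that no more than $O(dK\log K)$ labels can be fitted (Mitchison & Durbin, 1989). Such results locate the sample size beyond which a perfect fit is evidence of structure in the data.

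Many networks use smooth activations instead: sigmoids historically, GELU and SiLU more recently. For them the count is not available. Nearly identical units with huge output weights can cancel each other, and what is left over decides the prediction. This is a real obstacle: there is a smooth sigmoid-shaped activation for which two hidden units already have infinite VC dimension (Sontag, 1992). For the usual activations, the best general bound is quadratic in $d$ and quartic in $K$. It does not even show that the number of labels per weight stays bounded as $d$ grows with $K$ fixed.

We make two contributions.

- We determine the order of the capacity of two-layer networks for six standard smooth activations, with no constraint on norms or margins. The upper bound is also a generalization guarantee for noisy inputs.
- We show that cancellations can make a network very sensitive to its input only in a few directions. The logarithms of the precisions needed in all directions add up to $O(K\log K)$, whatever the weights are.

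**Related work.** Counting extends to ReLU and other piecewise polynomial activations (Goldberg & Jerrum, 1995; Bartlett et al., 2019). For sigmoids, Macintyre & Sontag (1993) proved that the VC dimension is finite. Karpinski & Macintyre (1997) proved the bound $O(d^2K^4)$, which covers all the activations studied here. To our knowledge, it remained the best bound for unrestricted weights, even on Gaussian inputs. Nearly linear bounds are known for bounded integer inputs (Bartlett & Williamson, 1996), and for normalized networks with a margin (Montanari & Zhou, 2022). Lezeau & Lotz (2026) bound the volume of neighborhoods of such decision boundaries, with a polynomial dependence on the width for sigmoid networks with rational weights.

On the constructive side, order $dK$ generic points can be stored with threshold units (Baum, 1988) and with smooth units (Madden & Thrampoulidis, 2024). Sakurai (1993) gains a factor $\log K$ on specially designed inputs. Replica computations treat committee machines, whose hidden weights are normalized and whose output weights are fixed. They predict order $\sqrt{\log K}$ labels per weight for threshold units (Xiong et al., 1997), and a bounded number for smooth units (Nishiyama & Ohzeki, 2024). The techniques that we borrow are credited where they are used.

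## 2 Model for Memorization

**The data.** We observe $P$ independent copies $(x_\mu,y_\mu)$ of a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$. The input is a signal plus independent Gaussian noise,

$$x=\bar x+g,\qquad g\sim\mathcal N(0,I_d),\qquad \mathbb E(e\cdot x)^2\le B^2\ \text{ for all unit vectors } e. \tag{1}$$

The law of $\bar x$ is otherwise arbitrary, and $y$ may depend on $(\bar x,g)$ in any way. Our networks are invariant under rescaling of the input, so any positive noise level is covered, with $B\ge1$ playing the role of a signal-to-noise ratio. The *random label model* is the case where $\bar x=0$, $B=1$, and $y$ is a uniform sign independent of $x$.

**The networks, and their errors.** Let $\mathcal F_{d,K}$ be the set of functions

$$f(x)=a_0+\sum_{k=1}^K a_k\,\sigma(w_k\cdot x+b_k),\qquad w_k\in\mathbb R^d,\quad a_k,b_k\in\mathbb R. \tag{2}$$

The prediction is $\operatorname{sgn}f(x)$, with $\operatorname{sgn}0=-1$. We write $\mathcal E(f)$ for its probability of error, and $\hat{\mathcal E}(f)$ for its fraction of errors on the sample.

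Let $s(z)=1/(1+e^{-z})$, and let $\Phi$ be the Gaussian distribution function. We consider two groups of activations, each with a size parameter $D$:

$$
\begin{array}{lll}
\text{(I)} & s,\quad \tanh,\quad \mathrm{SiLU}(z)=z\,s(z), & D=dK+K^2,\\[2pt]
\text{(II)} & \operatorname{erf},\quad \mathrm{GELU}(z)=z\,\Phi(z),\quad \mathrm{softplus}(z)=\log(1+e^z), & D=dK+K^6.
\end{array}
$$

Since $\tanh$ and $\operatorname{erf}$ generate the same classes as $s$ and $\Phi$, we work with the latter. Throughout, $K\ge2$, $\log$ is the natural logarithm, and $C$ denotes an absolute constant that may change from line to line.

**What do we want to know?** The *capacity* $P_*(d,K)$ is the largest $P$ such that, in the random label model, some $f\in\mathcal F_{d,K}$ has $\hat{\mathcal E}(f)=0$ with probability at least $1/2$. How does it grow with $d$ and $K$? More generally, how many samples guarantee that $\hat{\mathcal E}$ is close to $\mathcal E$ for all networks at once?

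## 3 Capacity with unrestricted weights

| Activation | Inputs | Upper bound on capacity | Source |
|---|---|---|---|
| threshold | any | $dK\log K$ | Mitchison & Durbin |
| logistic | integers in $[-Q,Q]$ | $dK\log(dKQ)$ | Bartlett & Williamson |
| (I), (II) | any | $d^2K^4$ | Karpinski & Macintyre |
| (I) | model (1) | $(dK+K^2)\log(KB)$ | Theorem 1 |
| (II) | model (1) | $(dK+K^6)\log(KB)$ | Theorem 1 |

*Table 1: Upper bounds, up to constants, on the number of random labels fitted with unrestricted weights.*

Our main result is the following.

**Theorem 1 (Uniform convergence).** *Assume (1), and let $P\ge D$. With probability at least $1-2e^{-D}$,*

$$\sup_{f\in\mathcal F_{d,K}}\big|\hat{\mathcal E}(f)-\mathcal E(f)\big|\le C\sqrt{\frac{D\log(KBP/D)}{P}}.$$

**Is the logarithm needed?** Two units can mark a thin slab around a hyperplane. Baum's construction passes each slab through about $d$ points of one class. However, there are roughly $K^d$ distinguishable slabs of width $1/K$, and some of them contain order $d\log K$ points of one class and none of the other.

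**Theorem 2 (Storage).** *There is an absolute constant $K_0$ such that the following holds for $K_0\le K\le d$. In the random label model, if*

$$P\le\tfrac12\,(d-K/2)\,K\,\big(\log_2K-10\log\log K\big),$$

*then with probability at least $1-C/\sqrt d$ some $f\in\mathcal F_{d,K}$ has $\hat{\mathcal E}(f)=0$.*

**Corollary 1 (Capacity).** *Let $d\ge K$ in group (I), or $d\ge K^5$ in group (II). Then*

$$C^{-1}\,dK\log K\le P_*(d,K)\le C\,dK\log K.$$

In the classical limit where $d\to\infty$ with $K$ fixed, all six activations therefore store $\Theta(\log K)$ labels per weight. A network that fits random labels has $\hat{\mathcal E}=0$ and $\mathcal E=1/2$. Hence, in the range of Corollary 1, Theorem 1 becomes nontrivial at the smallest possible sample size, up to a constant.

## 4 The precision that a network needs

The natural route to Theorem 1 is to discretize. The parameters cannot be rounded, because the output weights amplify any rounding error. We round a few linear measurements of the input instead, and must decide how finely to do so.

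### 4.1 Sensitivity to the input

We start from a crude one-dimensional estimate. Set $H=4K+16$.

**Lemma 1 (Zeros on a line).** *For $0\le j\le K$ and $L\ge1$, a function $t\mapsto c_0+\sum_{k=1}^Lc_k\sigma^{(j)}(\lambda_kt+b_k)$ either vanishes identically or has at most $H^L$ real zeros.*

Used directly, Lemma 1 asks for $K\log K$ bits in each of $K$ directions, which is too much by a factor $K$. The gain comes from the fact that only nearly parallel units can cooperate to produce many zeros.

From now on we assume that all $w_k\ne0$. This loses nothing, since a constant unit can be absorbed in $a_0$ and replaced by a unit with $a_k=0$.

**Definition 1 (Crowding).** Let $u_k=w_k/|w_k|$ and $\operatorname{dist}(j,k)=\min(|u_j-u_k|,|u_j+u_k|)$. The *crowding* $\ell_k$ of unit $k$ is the least integer $\ell\ge1$ such that at most $\ell$ indices $j$ satisfy $\operatorname{dist}(j,k)\le H^{-\ell}$. We set $T_k=H^{\ell_k}$.

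An isolated unit has $\ell_k=1$, and we always have $\ell_k\le K$.

**Proposition 1 (Sensitivity).** *Under (1), for every $f\in\mathcal F_{d,K}$ and $v\in\mathbb R^d$,*

$$\Pr\big(\operatorname{sgn}f(x+v)\ne\operatorname{sgn}f(x)\big)\le K|v|+4K^2\sum_{k=1}^KT_k\,|u_k\cdot v|.$$

The bound does not involve the output weights, the biases, or the lengths of the $w_k$. Its proof uses the classical fact that a derivative in a direction orthogonal to $w_k$ removes unit $k$ (Diaconis & Shahshahani, 1984). Like Kane (2011) for polynomials, it measures sensitivity by counting zeros along random paths. The new step is to split $v$ into such directions inside a cone on which the sum above is linear, so that the losses add up rather than multiply.

A single $T_k$ may be exponentially large, but then many units share nearly the same direction. This gives a global budget.

**Proposition 2 (Precision budget).** *For every $f\in\mathcal F_{d,K}$ there is a matrix $A$, with at most $2K$ rows and with row space $U=\operatorname{span}(w_1,\dots,w_K)$, such that:*

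1. *the rows have lengths $H^{\kappa_i}$, for integers $\kappa_i\ge0$ with $\sum_i\kappa_i\le K$;*
2. *$|Av|\ge|v|$ for all $v\in U$;*
3. *$\Pr(\operatorname{sgn}f(x+v)\ne\operatorname{sgn}f(x))\le\Gamma|Av|$ for all $v\in\mathbb R^d$, where $\Gamma=13HK^3$.*

### 4.2 From sensitivity to counting

For a class $\mathcal H$ of classifiers, let $\Pi_{\mathcal H}(N)$ be the largest number of labelings that it induces on at most $N$ points. Rounding both $A$ and $Ax$ yields a small class that approximates every network.

**Proposition 3 (Quantization).** *Let $0<\varepsilon<1$ and $M_\varepsilon=4B\sqrt{K/\varepsilon}$. There is a class $\mathcal H_\varepsilon$ of classifiers on $\mathbb R^d$ with*

$$\log\Pi_{\mathcal H_\varepsilon}(N)\le CD\log\frac{KBN}{\varepsilon D}\qquad\text{for all }N\ge D, \tag{3}$$

*such that for every $f\in\mathcal F_{d,K}$ there are $h\in\mathcal H_\varepsilon$ and at most $4K$ unit vectors $e_i$ satisfying:*

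1. *$\Pr(h(x)\ne\operatorname{sgn}f(x))\le\varepsilon$;*
2. *if $\max_i|e_i\cdot x|\le M_\varepsilon$, then $h(x)=\operatorname{sgn}f(x')$ for some $x'$ with $|x'-x|\le\varepsilon$.*

Approximation in probability is not yet enough. A network chosen after seeing the data might place many sample points in the small set where $h$ and $\operatorname{sgn}f$ differ. The next lemma excludes this at a very fine scale. Let $\nu=(K+1)^2$ be the number of parameters of $\mathcal F_{K,K}$.

**Lemma 2 (Points near a boundary).** *Let $z_1,\dots,z_{2\nu}$ be independent Gaussian vectors in $\mathbb R^K$, with identity covariance and arbitrary means, and let $0<\delta\le1$. The probability that some $F\in\mathcal F_{K,K}$ with $F\not\equiv0$ has a zero within $\ell_\infty$-distance $\delta$ of every $z_i$ is at most $e^{CK^6}\delta^{\nu}$.*

Lemma 2 is useful only for $\delta$ below about $e^{-CK^4}$. Repeatedly squaring $\varepsilon$ reaches that scale in $O(\log K)$ steps, and we show that each step changes only $O(D)$ predictions on the sample. This is how Theorem 1 is proved.

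## 5 Conclusion

We have determined the order of the storage capacity of two-layer networks with standard smooth activations and unrestricted weights. On noisy inputs, cancellations between smooth units gain at most a constant factor over the counting bound for threshold units.

Several questions remain. We do not identify the constant in front of $dK\log K$, and we do not know whether the terms $K^2$ and $K^6$ in $D$ can be removed. Theorem 2 is an existence result and gives no efficient algorithm. Finally, our proof uses the noise in the inputs, so it does not bound the worst-case VC dimension.

## A Proofs

A *Pfaffian chain* of length $r$ and degree $\alpha$ on $\mathbb R^n$ is a sequence of analytic functions $\chi_1,\dots,\chi_r$ such that each partial derivative of $\chi_i$ is a polynomial of degree at most $\alpha$ in the coordinates and in $\chi_1,\dots,\chi_i$. Each of our activations is a polynomial in $z$ and one of the chains $(s,\mathrm{softplus})$ or $(\Phi',\Phi)$. Besides Sauer's lemma, we use four published results.

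- **(F1)** The common zero set in $\mathbb R^n$ of finitely many polynomials of degree at most $\beta$ in the coordinates and in such a chain has at most $2^{r^2+1}(2n(\alpha+\beta))^{n+r}$ connected components (Khovanskii, 1991; Gabrielov & Vorobjov, 2004).
- **(F2)** The class $\operatorname{sgn}\mathcal F_{n,K}$ has VC dimension at most $Cn^2K^4$ (Karpinski & Macintyre, 1997).
- **(F3)** Any $N\ge n$ polynomials of degree at most $\beta$ in $n$ real variables take at most $(8e\beta N/n)^n$ sign patterns in $\{-1,0,1\}^N$ (Warren, 1968; Goldberg & Jerrum, 1995).
- **(F4)** For a class $\mathcal H$ of classifiers, $\Pr(\sup_{\mathcal H}|\hat{\mathcal E}-\mathcal E|\ge t)\le4\Pi_{\mathcal H}(2P)e^{-Pt^2/8}$ (Anthony & Bartlett, 1999, Theorem 4.3).

All our classes have Borel parametrizations, so the events below are universally measurable.

### A.1 Zeros on a line – Proof of Lemma 1

Call the function $\varphi$. If $\varphi''\equiv0$, then $\varphi$ is affine and the claim is clear. Otherwise $\varphi$ has at most two more zeros than $\varphi''$, which is a combination of $L$ functions $\sigma^{(i)}(z_k)$, where $z_k=\lambda_kt+b_k$ and $2\le i\le K+2$.

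For $s$, SiLU and softplus, we have

$$\sigma^{(i)}(z)=\frac{Q_1(e^z)+zQ_2(e^z)}{(1+e^z)^{i+1}},$$

with polynomials $Q_1,Q_2$ of degree at most $i+1$. Multiplying $\varphi''$ by $\prod_k(1+e^{z_k})^{i+1}$ gives a sum of at most $(i+2)^L$ real exponentials with affine coefficients. Dividing by one exponential and differentiating twice removes one term. By Rolle's theorem, there are at most $2(K+4)^L$ zeros.

For $\Phi$ and GELU, we have $\varphi''=\sum_{k\le L}p_ke^{q_k}$, with polynomials of degrees $\deg p_k\le i$ and $\deg q_k\le2$. Dividing by $e^{q_L}$ and differentiating $i+1$ times leaves $L-1$ such terms, with $i$ replaced by $2i+1$. By induction there are at most $(i+1)(2^L-1)\le(K+3)2^L$ zeros.

If one of these differentiations gives the zero function, the function differentiated was a polynomial of degree below the order of differentiation, and the same counts hold. In both cases, adding two gives at most $H^L$. ∎

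### A.2 Removing one unit at a time – Proof of Proposition 1

Conditioning on $\bar x$ only changes the biases, so we may assume that $x\sim\mathcal N(0,I_d)$. Fix $w_1,\dots,w_K$. For $S\subset[K]$, let $\mathcal G_S$ be the set of functions

$$\psi(x)=c_0+\sum_{k\in S}c_k\,\sigma^{(K-|S|)}(w_k\cdot x+b_k)$$

with arbitrary $c_k$ and $b_k$. Define

$$\omega_S(v)=\sup_{\psi\in\mathcal G_S}\Pr\big(\operatorname{sgn}\psi(x+v)\ne\operatorname{sgn}\psi(x)\big),\qquad \Lambda_S(v)=\sum_{k\in S}T_k|u_k\cdot v|.$$

We prove by induction on $n=|S|$ that

$$\omega_S(v)\le n|v|+4n^2\Lambda_S(v)\qquad\text{for all }v. \tag{4}$$

The proposition is the case $S=[K]$, and the case $n=0$ is trivial. Let $n\ge1$. We have

$$\omega_S(v+v')\le\omega_S(v)+\omega_S(v'),\qquad \omega_S(v)\le H^n|v|. \tag{5}$$

The first inequality holds because $\mathcal G_S$ is invariant under translations. For the second, condition on the line through $x$ with direction $v$. If the signs differ, the segment $[x,x+v]$ contains one of the at most $H^n$ zeros given by Lemma 1. Each zero lies in the segment with probability at most $|v|$.

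**Directions orthogonal to a unit.** Suppose that $u_i\cdot v=0$ for some $i\in S$. We claim that

$$\omega_S(v)\le n|v|+4(n-1)^2\Lambda_S(v). \tag{6}$$

Assume $v\ne0$ and let $\psi\in\mathcal G_S$. Its directional derivative $\partial_v\psi$ belongs to $\mathcal G_{S\setminus i}$.

Condition on the line through $x$ with direction $v$, and parametrize it so that the position of $x$ is standard Gaussian. If $\psi$ vanishes on the whole line, the signs agree. Otherwise, let $z_1<\dots<z_m$ be its zeros. A point $z$ of the line lies in $[x,x+v]$ with probability $q(z)=\Phi(z)-\Phi(z-|v|)$. The function $q$ is unimodal and bounded by $|v|$.

For $l<m$, choose $z_l'\in(z_l,z_{l+1})$ at which $\partial_v\psi$ changes sign, and set $z_m'=+\infty$. The intervals $[z_l,z'_l]$ are disjoint, so unimodality gives $\sum_l(q(z_l)-q(z'_l))\le|v|$. The conditional probability that the signs of $\psi$ differ is therefore at most

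$$\sum_{l\le m}q(z_l)\le|v|+\sum_{l<m}q(z_l').$$

Let $Z$ be the number of sign changes of $\partial_v\psi$ on $[x,x+v]$. Averaging over lines, we obtain

$$\Pr\big(\operatorname{sgn}\psi(x+v)\ne\operatorname{sgn}\psi(x)\big)\le|v|+\mathbb EZ.$$

Cut the segment into $N$ equal pieces. Almost surely, for all large $N$, at least $Z$ pieces have endpoints where $\partial_v\psi$ takes different signs. Fatou's lemma, translation invariance and the induction hypothesis give

$$\mathbb EZ\le\liminf_{N\to\infty}N\,\omega_{S\setminus i}(v/N)\le(n-1)|v|+4(n-1)^2\Lambda_S(v).$$

This proves (6).

**General directions.** Now suppose that no $u_j$ with $j\in S$ is orthogonal to $v$. Replace some $u_j$ by $-u_j$ so that all $u_j\cdot v>0$. This changes neither $\operatorname{dist}$ nor $\Lambda_S$. On the cone

$$\mathcal C=\{v':u_j\cdot v'\ge0\text{ for all }j\in S\},$$

the function $\Lambda_S$ is linear, and (6) applies to every boundary point. Fix any $k\in S$.

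*Case 1: some $j\in S$ has $\theta:=|u_j-u_k|>1/T_k$.* The unit vector $e=(u_j-u_k)/\theta$ satisfies $u_j\cdot e=\theta/2$ and $u_k\cdot e=-\theta/2$. The line $v+te$ therefore leaves $\mathcal C$ at two finite times $t_+>0$ and $-t_-<0$, and

$$t_+\le2\,(u_k\cdot v)/\theta\le2\Lambda_S(v).$$

Write $v=v_++v_-$, where

$$v_+=\frac{t_-}{t_++t_-}(v+t_+e),\qquad v_-=\frac{t_+}{t_++t_-}(v-t_-e).$$

Both vectors lie on the boundary of $\mathcal C$. By linearity, $\Lambda_S(v_+)+\Lambda_S(v_-)=\Lambda_S(v)$. Moreover, $|v_+|+|v_-|\le|v|+2t_+\le|v|+4\Lambda_S(v)$. By (5) and (6),

$$\omega_S(v)\le n|v|+\big(4n+4(n-1)^2\big)\Lambda_S(v),$$

which implies (4).

*Case 2: all $j\in S$ have $|u_j-u_k|\le1/T_k$.* By Definition 1, $n\le\ell_k$, so $H^n\le T_k$. Also $u_j\cdot u_k>0$ for all $j\in S$. Let $t$ be the largest number such that $v'=v-tu_k\in\mathcal C$. Then $0<t\le u_k\cdot v$, and $v'$ lies on the boundary of $\mathcal C$. Moreover, $|v'|\le|v|$ and $\Lambda_S(v')\le\Lambda_S(v)$. By (5) and (6),

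$$\omega_S(v)\le T_kt+\omega_S(v')\le n|v|+\big(1+4(n-1)^2\big)\Lambda_S(v),$$

which implies (4). ∎

### A.3 Sharing precision – Proof of Proposition 2

We use a greedy selection of balls, as in Mettu & Plaxton (2003). Let

$$V_k=\{j:\operatorname{dist}(j,k)\le H/T_k\}.$$

Then $|V_k|\ge\ell_k$. This is clear if $\ell_k=1$, and follows from the minimality of $\ell_k$ otherwise.

Scan the units by decreasing $T_k$. Call $k$ a *center* if $V_k$ is disjoint from the sets $V_c$ of all earlier centers. Disjointness gives $\sum_c\ell_c\le K$, where $c$ runs over the centers.

For every $k$ there is a center $c$ with $T_c\ge T_k$ and $V_c\cap V_k\ne\emptyset$. Hence $\operatorname{dist}(k,c)\le2H/T_k$, and

$$T_k|u_k\cdot v|\le T_c|u_c\cdot v|+2H|v|.$$

Let the rows of $A$ be an orthonormal basis of $U$, together with the vectors $T_cu_c$. The first two claims follow. For the third, we may assume $v\in U$, because $f$ and $A$ both ignore $U^\perp$. Proposition 1 bounds the probability by

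$$K|v|+4K^3\big(|Av|+2H|v|\big)\le13HK^3|Av|.\qquad∎$$

### A.4 Rounding the input – Proof of Proposition 3

Write $M=M_\varepsilon$, and set

$$\delta=\frac{\varepsilon}{4\Gamma\sqrt{2K}},\qquad\eta=\frac{\varepsilon\delta}{16KM},\qquad Q=\lceil4M/\delta\rceil.$$

Then $Q\ge H$, and both $1/\eta$ and $Q$ are at most $(KB/\varepsilon)^C$.

**The class.** A *quantizer* is specified by:

- an integer $r\le2K$, and integers $\kappa_1,\dots,\kappa_r\ge0$ with sum at most $K$;
- an $r\times d$ matrix $A'$ whose $i$-th row lies in a fixed $\eta$-net of the sphere of radius $H^{\kappa_i}$, this net having size at most $(3H^{\kappa_i}/\eta)^d$;
- an offset $\zeta'\in(\eta\mathbb Z\cap[0,\delta))^r$.

It maps $x$ to the integer vector $n'(x)=\lfloor(A'x+\zeta')/\delta\rfloor$, with the $i$-th coordinate clipped to $[-QH^{\kappa_i},QH^{\kappa_i}]$. The number of quantizers is at most

$$16^KH^{dK}(3/\eta)^{2dK}(2/\eta)^{2K}\le(KB/\varepsilon)^{CdK}. \tag{7}$$

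The class $\mathcal H_\varepsilon$ consists of the maps $x\mapsto\operatorname{sgn}F(n'(x))$, over all quantizers and all $F\in\mathcal F_{r,K}$.

**Approximation.** Given $f$, take $A$ from Proposition 2, with $r$ rows. Choose $A'$ whose rows are within $\eta$ of those of $A$. Let the $e_i$ be the normalized nonzero rows of $A$ and of $A-A'$. Call $x$ *moderate* if all $|e_i\cdot x|\le M$. By Markov's inequality, this fails with probability at most $4KB^2/M^2=\varepsilon/4$.

The pseudo-inverse $A^+$ has operator norm at most one, and $f(A^+Ax+v)=f(x+v)$ for all $x$ and $v$. Draw $\zeta$ uniformly in $[0,\delta)^r$, independently of $x$, and set

$$\zeta'=\eta\lfloor\zeta/\eta\rfloor,\qquad n(x)=\lfloor(Ax+\zeta)/\delta\rfloor,\qquad F(n)=f\big(A^+(\delta n-\zeta)\big).$$

Then $F\in\mathcal F_{r,K}$, so $h=\operatorname{sgn}F\circ n'$ belongs to $\mathcal H_\varepsilon$.

As usual with a random offset, the rounding error $\xi=\delta n(x)-\zeta-Ax$ is uniform on $(-\delta,0]^r$ and independent of $x$. We have $F(n(x))=f(x+A^+\xi)$ and $|AA^+\xi|\le\delta\sqrt{2K}$. By Proposition 2,

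$$\Pr\big(\operatorname{sgn}F(n(x))\ne\operatorname{sgn}f(x)\big)\le\varepsilon/4.$$

For moderate $x$, no clipping occurs, and the vectors $Ax+\zeta$ and $A'x+\zeta'$ differ by at most $2\eta M$ in each coordinate. Given such an $x$, the vector $Ax+\zeta$ is uniform modulo $\delta$. Hence $n'(x)\ne n(x)$ has probability at most $8K\eta M/\delta=\varepsilon/2$.

The first claim thus holds on average over $\zeta$, and we fix a value of $\zeta$ for which it holds. For the second claim, let $x$ be moderate. Then $F(n'(x))=f(x+A^+\xi')$, where $\xi'=\delta n'(x)-\zeta-Ax$ has coordinates bounded by $3\delta$. Therefore $|A^+\xi'|\le3\delta\sqrt{2K}\le\varepsilon$.

**Counting.** By (7), it suffices to prove (3) for one fixed quantizer. In group (II), this follows from (F2) in dimension $r\le2K$ and Sauer's lemma, since $K^6\le D$.

In group (I), write the $i$-th coordinate of $n'(x)$ as $\sum_{l=0}^{\kappa_i}n_{il}H^l$, with integers $|n_{il}|\le Q$. There are at most $r+\sum_i\kappa_i\le3K$ such digits. The function $F$ is a network with $K$ units applied to the vector of digits, which we denote by $(n_j)_j$.

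We now follow Bartlett & Williamson (1996). Writing $w_{kj},b_k$ for the parameters of this network, and setting $Y_{kj}=e^{w_{kj}}$ and $Y_k=e^{b_k}$, we have

$$s\Big(\sum_jw_{kj}n_j+b_k\Big)=\frac{Y_k\prod_jY_{kj}^{n_j+Q}}{\prod_jY_{kj}^{Q}+Y_k\prod_jY_{kj}^{n_j+Q}}.$$

Clear these positive denominators. For both $s$ and SiLU, the sign of $F$ at a given input becomes the sign of a polynomial in $(a,w,b,Y)$. It has degree at most $9K^2Q$, in at most $CK^2\le CD$ variables. Treating these variables as unrelated can only add sign patterns, so (F3) gives (3). ∎

### A.5 Points near a boundary – Proof of Lemma 2

Let $N=2\nu K$, and write $F_\theta$ for the network with parameters $\theta\in\mathbb R^\nu$. Let $X\subset\mathbb R^N$ be the set of tuples $z=(z_1,\dots,z_{2\nu})$ whose entries are all zeros of one $F_\theta\not\equiv0$. We must bound the Gaussian measure of the $\delta$-neighborhood of $X$.

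**The set $X$ has codimension at least $\nu$.** Suppose that $F_\theta\not\equiv0$ vanishes at every $z_i$. By analyticity, for each $i$ there is a multi-index $\alpha_i$ such that

$$\partial^{\alpha_i}F_\theta(z_i)=0,\qquad\nabla\partial^{\alpha_i}F_\theta(z_i)\ne0,$$

where derivatives are taken in the input. For fixed multi-indices, these conditions define a submanifold of codimension $2\nu$ in the space of pairs $(\theta,z)$. Indeed, the $i$-th equation has a nonzero gradient in $z_i$ and involves no other $z_j$.

Thus $X$ is covered by countably many smooth images of manifolds of dimension $N-\nu$. Its projection on any set of more than $N-\nu$ coordinates is Lebesgue-null.

**Sections of $X$ have few components.** The intersection of $X$ with an affine subspace is a projection of the set of $(\theta,z,z_0,t)$ that satisfy

$$F_\theta(z_i)=0\quad(1\le i\le2\nu),\qquad tF_\theta(z_0)=1,$$

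together with linear equations in $z$. This system has $O(K^3)$ variables and bounded degree. It uses a Pfaffian chain of bounded degree and length $O(K^3)$, with one copy of the chain of $\sigma$ for each unit and each point. By (F1), every affine section of $X$ has at most $b=e^{CK^6}$ connected components.

**Counting cubes.** We conclude with a classical argument of Vitushkin type (see Yomdin & Comte, 2004). Take a grid of closed cubes of side $\delta$. A *flat* is obtained by fixing a set $I$ of coordinates to grid values. By the first step, for almost every position of the grid, all flats with $|I|>N-\nu$ miss $X$. Fix such a position.

Every cube that meets $X$ has a face $G$ of minimal dimension that meets $X$, possibly the cube itself. The relative boundary of $G$ misses $X$. Hence $X\cap G$ is a nonempty union of components of the section of $X$ by the flat spanned by $G$. Each flat is therefore spanned by at most $b$ such faces.

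Suppose that $G$ fixes the coordinates $l\in I$ to the values $c_l$. The points within $\delta$ of a cube containing $G$ lie in a box. Its sides are $[c_l-2\delta,c_l+2\delta]$ for $l\in I$, and intervals of length $3\delta$ for $l\notin I$. For $l\in I$, the Gaussian masses of these sides sum to $4$ as $c_l$ runs over the grid. For $l\notin I$, each side has mass at most $3\delta$. The $\delta$-neighborhood of $X$ thus has measure at most

$$b\sum_{|I|\le N-\nu}4^{|I|}(3\delta)^{N-|I|}\le b\,7^N\delta^\nu\le e^{CK^6}\delta^\nu.\qquad∎$$

### A.6 From the population to the sample – Proof of Theorem 1

We need a version of the standard double-sampling argument, with a large second sample.

**Lemma 3.** *Let $\mathcal A$ be a class of sets of probability at most $\varepsilon$, and let $m\ge8\varepsilon P$ be a positive integer. The probability that some set of $\mathcal A$ contains at least $m$ of the $P$ sample points is at most $2\,\Pi_{\mathcal A}(m/\varepsilon)\,(8\varepsilon P/m)^{m/2}$.*

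*Proof.* Draw $P'=\lfloor m/(2\varepsilon)\rfloor$ further points, so that $m/(2\varepsilon)\le P+P'\le m/\varepsilon$. Suppose that a set contains at least $m$ of the original points. By Markov's inequality, it contains at most $m$ of the new ones with conditional probability at least $1/2$. In that case it contains some number $n\ge m$ of the pooled points, and at least half of them are original.

Condition on the pooled sample. The original points form a uniformly random subset of size $P$. For a fixed subset of $n$ pooled points, the probability that at least half are original is at most

$$2^n\Big(\frac{P}{P+P'}\Big)^{n/2}\le(8\varepsilon P/m)^{m/2}.$$

A union bound over the subsets cut out by $\mathcal A$ finishes the proof. ∎

Theorem 1 is trivial for $P\le2D$. We may also assume $d\ge K$. Otherwise we append independent standard Gaussian coordinates to $x$, which preserves (1), enlarges the class, and at most doubles $D$. Set

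$$R=16KBP/D,\qquad\varepsilon_j=R^{-2^{j+1}},\qquad\mathcal H_j=\mathcal H_{\varepsilon_j}\qquad(j\ge0).$$

Let $C_1,C_2$ be large absolute constants. Let $J\ge2$ be the least index with $\varepsilon_J\le e^{-C_1K^4}$, so that $J\le C\log K$. Let $m$ be the least multiple of $2\nu$ that is at least $C_2D$, so that $m\le(C_2+5)D$. We exclude three kinds of bad events.

**Consecutive scales.** For $j<J$, let $\mathcal A_j$ consist of the sets $\{h\ne h'\}$, with $h\in\mathcal H_j$ and $h'\in\mathcal H_{j+1}$, that have probability at most $2\varepsilon_j$. Since $KB\le1/\varepsilon_j$ and $\varepsilon_{j+1}=\varepsilon_j^2$, (3) gives

$$\log\Pi_{\mathcal A_j}\big(m/(2\varepsilon_j)\big)\le CD\big(\log(1/\varepsilon_j)+\log C_2\big), \tag{8}$$

with $C$ independent of $C_2$. Moreover, $16\varepsilon_jP/m\le R\varepsilon_j\le\varepsilon_j^{1/2}$. By Lemma 3, for $C_2$ large enough, the probability that a set of $\mathcal A_j$ contains $m$ sample points is at most $\varepsilon_j^D$.

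**Large projections.** Write $\varepsilon=\varepsilon_J$ and $M=M_\varepsilon$. Let $\mathcal A_J$ consist of the sets $\{x:\max_{i\le4K}|e_i\cdot x|>M\}$, where the $e_i$ are unit vectors. Each has probability at most $\varepsilon$ and is a union of $8K$ halfspaces. Hence $\Pi_{\mathcal A_J}(N)\le(eN/(d+1))^{8K(d+1)}$ for $N\ge D$.

Since $D/d\le2K^5$, the bound (8) also holds for $j=J$. So the probability that a set of $\mathcal A_J$ contains $m$ sample points is at most $\varepsilon^D$.

**Points near a boundary.** Consider the $K\times d$ matrices with orthonormal rows, where the distance is the largest distance between corresponding rows. This set has an $(\varepsilon/M)$-net $\mathcal O$, contained in it, of size at most $(3M/\varepsilon)^{dK}\le\varepsilon^{-2dK}$.

The last bad event is the following: for some $O'\in\mathcal O$ and some $F\in\mathcal F_{K,K}$ with $F\not\equiv0$, at least $m$ of the points $O'x_\mu$ are within $\ell_\infty$-distance $2\varepsilon$ of a zero of $F$.

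Fix $O'$ and $m$ indices, and split the indices into blocks of size $2\nu$. Given the signals $\bar x_\mu$, Lemma 2 applies to each block independently. For $C_1$ large enough, it gives probability at most $e^{CK^6}(2\varepsilon)^\nu\le\varepsilon^{\nu/2}$ per block. There are $\binom Pm\le R^m\le\varepsilon^{-m/8}$ choices of indices, because $J\ge2$. The bad event therefore has probability at most

$$\varepsilon^{-2dK}\,\varepsilon^{-m/8}\,\varepsilon^{m/4}\le\varepsilon^D.$$

**Putting the scales together.** The bad events have total probability at most $4\varepsilon_0^D\le e^{-D}$. Assume that none occurs. Take any $f$, and let $h_j\in\mathcal H_j$ be its approximations from Proposition 3.

For $j<J$, the set $\{h_j\ne h_{j+1}\}$ belongs to $\mathcal A_j$. Hence $h_0$ and $h_J$ differ on at most $Jm$ sample points.

Write $f(x)=F(Ox)$, where $O$ has $K$ orthonormal rows, and let $O'\in\mathcal O$ be nearest to $O$. Discard the sample points that have a projection larger than $M$ in absolute value on one of the vectors $e_i$ attached to $h_J$, or on a normalized nonzero row of $O-O'$. This discards at most $2m$ points.

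Suppose that $h_J(x_\mu)\ne\operatorname{sgn}f(x_\mu)$ at a remaining point. By the second claim of Proposition 3, $f\not\equiv0$ and $f$ has a zero within $\varepsilon$ of $x_\mu$. So $F$ has a zero within $\ell_\infty$-distance $2\varepsilon$ of $O'x_\mu$. This happens for fewer than $m$ points.

In total, $h_0$ and $\operatorname{sgn}f$ differ on at most $(J+3)m\le CD\log K$ sample points, and on a set of probability at most $\varepsilon_0\le D/P$. By (3) and (F4), with probability at least $1-e^{-D}$ we also have

$$\sup_{\mathcal H_0}|\hat{\mathcal E}-\mathcal E|\le C\sqrt\Delta,\qquad\text{where }\Delta=\frac{D\log R}{P}.$$

Therefore $|\hat{\mathcal E}(f)-\mathcal E(f)|\le C(\sqrt\Delta+\Delta)$ for all $f$. The left side is at most one, and $\log R\le5\log(KBP/D)$, so the theorem follows. ∎

### A.7 Planting slabs – Proof of Theorem 2

**From slabs to networks.** A *slab* is a set $\{x:|u\cdot x|<t\}$. Suppose that at most $K/2$ slabs cover the positive sample points, and that their closures contain no negative point. We claim that some $f\in\mathcal F_{d,K}$ fits the sample. Define

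$$\beta(z)=\begin{cases}\sigma(z+1)-\sigma(z-1)&\text{for }s\text{ and }\Phi,\\ \sigma(2z)/2-\sigma(z)&\text{for SiLU and GELU},\\ \sigma(z)-\sigma(2z)/2&\text{for softplus}.\end{cases}$$

In each case $\beta$ is even and positive away from zero. Its tails are exponential or Gaussian, so $\beta(cz)/\beta(z)\to0$ as $z\to\infty$, for every $c>1$.

Perturb the slab directions $u_j$ slightly so that no $u_j\cdot x_\mu$ is zero. For large $\lambda$, the network

$$f(x)=\sum_j\beta(\lambda\,u_j\cdot x/t_j)-\beta(\lambda)$$

is positive at the covered points and negative at the others. It uses two units per slab, which proves the claim.

Almost surely, any $d$ sample points are linearly independent. Any $d-1$ or fewer positive points then lie in a hyperplane through the origin that contains no negative point. They can thus be covered by one thin slab (Baum, 1988).

**Hidden directions.** We find better slabs by planting them without noticeably changing the law of the data. The following lemma combines a second moment argument, as in Montanari & Zhou (2022), with moment matching, as in Diakonikolas et al. (2017).

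**Lemma 4.** *Let $n$ be large and $1/n\le\tau\le1/2$. Let $z,z'$ be standard Gaussians with correlation $q_0=\sqrt{1-\tau^2}$. Let $p_1,\dots,p_P:\mathbb R\to[0,n]$ be even functions with $\mathbb E[z^k(p_\mu(z)-1)]=0$ for $k=0,2,4,6$. Assume that*

$$\sum_\mu\mathbb E\,[p_\mu(z)\log p_\mu(z)]\le n\big(\log(1/\tau)-1\big), \tag{9}$$

$$\sum_\mu\mathbb E\big[(p_\mu(z)-1)(p_\mu(z')-1)\big]\le\frac n{16},\qquad\sum_\mu\mathbb E(p_\mu(z)-1)^2\le n^{3/2}. \tag{10}$$

*Draw a uniform unit vector $u\in\mathbb R^n$. Given $u$, draw independent points $x_\mu$ with densities $p_\mu(u\cdot x)$ relative to $\mathcal N(0,I_n)$. The law of $(x_\mu)_\mu$ is within total variation distance $Cn^{-3/2}$ of that of independent standard Gaussian points.*

*Proof.* The likelihood ratio is $L=\mathbb E_uL_u$, where $L_u=\prod_\mu p_\mu(u\cdot x_\mu)$. Let

$$\tilde L_u=L_u\,\mathbf 1\{L_u\le e^{-n/2}\tau^{-n}\},\qquad\tilde L=\mathbb E_u\tilde L_u.$$

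Expectations of these variables are taken under the Gaussian law.

Set $\lambda=1/(4\sqrt n)$. We have $e^y\le1+y+y^2$ for $y\le1$, and $p\log^2p\le(p-1)^2$ for $p\ge0$. These give

$$\mathbb Ep_\mu^{1+\lambda}\le\exp\big(\lambda\,\mathbb E[p_\mu\log p_\mu]+\lambda^2\,\mathbb E(p_\mu-1)^2\big).$$

Markov's inequality under the planted law, with (9) and (10), yields

$$1-\mathbb E\tilde L\le\exp(-\lambda n/2+\lambda^2n^{3/2})=e^{-\sqrt n/16}.$$

For the second moment, let $q=u\cdot u'$ be the overlap of two independent directions. Its density is at most $\sqrt n\,(1-q^2)^{(n-3)/2}$. We always have $\mathbb E[\tilde L_u\tilde L_{u'}]\le e^{-n/2}\tau^{-n}$. So the overlaps $|q|>q_0$ contribute at most $2\sqrt n\,\tau^{-3}e^{-n/2}$ to $\mathbb E\tilde L^2$.

The normalized Hermite coefficients $c_{\mu k}$ of $p_\mu-1$ vanish unless $k\ge8$ is even. Also $q_0^8\ge1/4$. For $|q|\le q_0$, (10) therefore gives

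$$\mathbb E[L_uL_{u'}]=\prod_\mu\Big(1+\sum_kc_{\mu k}^2q^k\Big)\le\exp\Big(\frac{q^8}{q_0^8}\cdot\frac n{16}\Big)\le e^{nq^8/4}\le1+nq^8e^{nq^2/4}.$$

The density of $q$ is at most $C\sqrt n\,e^{-nq^2/2}$, so the last term has expectation $O(n^{-3})$. It follows that $\mathbb E(\tilde L-1)^2\le Cn^{-3}$. The total variation distance is $\mathbb E(1-L)_+\le\mathbb E|1-\tilde L|\le Cn^{-3/2}$. ∎

**The schedule.** Take $K$ large, and set

$$d_0=d-K/2,\qquad T=\lfloor K/2-K/\log K\rfloor,\qquad\tau=(\log K)^6/K.$$

The function $G(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho$ is positive and concave on $(0,1]$. It satisfies $G(1)=2\log2$ and $G'(\rho)=\log(1+1/\rho)\ge\log2$.

Choose $1=\rho_0>\dots>\rho_T=(\log K)^{-2}$ so that the values $G(\rho_j)$ are equally spaced. Their spacing is at most $(2\log2)/T$. Define

$$\theta_j=\frac{\rho_{j-1}-\rho_j}{1+\rho_{j-1}}\le\frac2T,\qquad r_j=1+\frac1{\rho_{j-1}}\le2\log^2K.$$

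Let $I_j$ be the centered interval of Gaussian mass $\theta_j$. Let

$$\chi_j=\mathbf 1_{I_j}-\pi_j\,\mathbf 1_{\{1\le|z|\le2\}},$$

where $\pi_j$ is the even polynomial of degree at most six for which $\mathbb E[z^k\chi_j(z)]=0$ for $k=0,2,4,6$. The matrix of this linear system is a fixed invertible Gram matrix, so the coefficients of $\pi_j$ are $O(\theta_j)$.

**The planted model.** Draw the labels, and then plant $T$ directions in turn. At round $j$, draw $u_j$ uniformly on the unit sphere orthogonal to $u_1,\dots,u_{j-1}$. Call a positive point *pending* if $u_i\cdot x_\mu\notin I_i$ for all $i<j$. Draw the coordinates $u_j\cdot x_\mu$ independently, with densities $p_\mu=1+(r-1)\chi_j$ relative to the standard Gaussian, where

$$r=0\ \text{ for negative points},\qquad r=r_j\ \text{ for pending points},\qquad r=1\ \text{ otherwise}.$$

After round $T$, all remaining coordinates are standard Gaussian.

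Since $p_\mu=r$ on $I_j$, negative points almost surely avoid the closures of all $T$ slabs. A pending point enters slab $j$ with probability $r_j\theta_j=1-\rho_j/\rho_{j-1}$. The points therefore evolve independently, and each is positive and uncovered after round $j$ with probability $\rho_j/2$.

The expected number of uncovered positive points at the end is $P\rho_T/2\le0.37\,dK/\log K$. By Chebyshev's inequality, their number is at most $dK/(2\log K)$ with probability at least $1-C/d$.

**Planting is undetectable.** At round $j$ we apply Lemma 4, conditionally on the past, in dimension $n=d-j+1\ge d_0\ge K/2$. For large $K$, we have $1/n\le\tau\le1/2$ and $0\le p_\mu\le n$. Moreover,

$$\int|p_\mu(z)-1|\,dz\le\frac{C\log^2K}K,\qquad\mathbb E(p_\mu-1)^2\le\frac{C\log^4K}K,\qquad P\le d_0K\log K.$$

The joint density of $(z,z')$ is at most $1/(2\pi\tau)$. The two sums in (10) are thus at most $Cd_0/\log K$ and $Cd_0\log^5K$, so (10) holds.

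For (9), let $\phi(r)=r\log r-r+1$, which satisfies $0\le\phi(r)\le(r-1)^2$. Then

$$\mathbb E[p_\mu\log p_\mu]=\mathbb E\phi(p_\mu)\le\theta_j\phi(r)+C\log^4K/K^2.$$

Averaged over the type of the point, the first term equals

$$\frac{\theta_j}2\big(1+\rho_{j-1}\phi(r_j)\big)=\frac12(\rho_{j-1}-\rho_j)\,G'(\rho_{j-1})\le\frac{\log2}T,$$

where the inequality uses the concavity of $G$. By the assumption on $P$, the left side of (9) has mean at most

$$d_0\big(\log K-6.9\log\log K+4\big)\le d_0\big(\log(1/\tau)-2\big).$$

It is a sum of $P$ independent terms in $[0,C\log^4K/K]$. By Hoeffding's inequality, it exceeds its mean by more than $d_0$ with probability at most $e^{-d_0}$. Outside this event, (9) holds.

The laws of the data with $j-1$ and with $j$ planted directions are therefore within total variation distance $Cd_0^{-3/2}$. We sum over the $T\le d$ rounds and use $d_0\ge d/2$. The planted model is then within $C/\sqrt d$ of the random label model.

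Consequently, in the random label model, with probability at least $1-C/\sqrt d$ there are $T$ slabs whose closures avoid the negative points and that miss at most $dK/(2\log K)$ positive points. We cover the missed points in groups of $d-1$, with at most $K/\log K$ further slabs. The total is at most $K/2$, which proves the theorem. ∎

### A.8 Capacity – Proof of Corollary 1

In the stated ranges, $D\le2dK$. With random labels, every network has $\mathcal E(f)=1/2$. For $P\ge C'dK\log K$ with $C'$ a large constant, the bound of Theorem 1 is below $1/2$. A perfect fit then has probability at most $2e^{-D}<1/2$, which gives the upper bound.

For $K$ above a large absolute constant, the lower bound follows from Theorem 2, since $d-K/2\ge d/2$. For smaller $K$, the first step of Appendix A.7 almost surely fits $\lfloor K/2\rfloor(d-1)\ge dK/6$ points. ∎
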